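# The price of tuning penalized cluster analysis by stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Wang (2011) choose the penalty in their clustering method for family data by maximizing cross-validated stability. They prove a local consistency theorem and leave global consistency open. We answer the question for two clusters separated by a cut point on one phenotype, assuming $n$ families of equal size, a smooth positive density on a cube, and a nondegenerate most stable penalty. With one splitting, the global maximizer is inconsistent. With training sets proportional to $n$ and at least $n$ splittings, it is consistent, but its error has exact order $n^{-1/8}(\log n)^{-1/4}$. The tuned clustering then has instability $n^{-1/8+o(1)}$, whereas every fixed penalty has instability of order $n^{-1/2}$. Part of this loss is unavoidable. Over a $C^3$ neighborhood of the density, the minimax selection error has order $n^{-2/7}$. For small $\delta$ above this order, the least worst-case instability among rules with error at most $\delta$ has order $n^{-1/2}\delta^{-3/4}$.

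**Keywords:** Cross-validation; Family data; Global consistency; Minimax lower bound; Stability.

## 1 Introduction

A clustering algorithm is called stable if independent samples lead it to similar partitions. Stability has mostly been studied as a way to choose the number of clusters (Ben-David, von Luxburg, and Pál, 2006). For K-means with a fixed number of clusters, Shamir and Tishby (2008) identified the limit of the instability multiplied by the square root of the sample size. Wang (2010) gave conditions under which cross-validation finds the most stable of finitely many candidates.

Fang and Wang (2011) applied the idea to a continuous parameter, the weight $\lambda$ of a kinship penalty. Penalties in other clustering methods are now chosen in the same way (e.g., Sun, Wang, and Fang, 2012; Guan, 2026). Under a separation assumption, Fang and Wang showed that the estimated stability has some local maximizer near the most stable $\lambda$. Their algorithm, however, returns the global maximizer, whose consistency they left open. We are not aware of a later answer, or of a convergence rate for a clustering penalty chosen in this way.

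We determine how far their theorem can be improved for one phenotype and two clusters separated by a cut point, under the smoothness and nondegeneracy conditions in Assumptions 1 and 2 below. There are three findings.

First, global consistency fails for one splitting and holds when sufficiently many splittings are averaged. Second, with many splittings and the splitting ratio $1/3$ used by Fang and Wang, the exact rate is $n^{-1/8}(\log n)^{-1/4}$. This error passes into the final clustering, which is therefore less stable, by a factor $n^{3/8+o(1)}$, than the clustering with the *worst* fixed penalty. Third, every consistent selection rule loses an unbounded factor in worst-case stability, and we find the exact order of the trade-off between accuracy and stability.

The main step is an expansion of the cross-validation criterion. It contains a hidden kernel density estimator whose bandwidth is dictated by the training size and is far too small. The slow rate recalls the relative rate $n^{-1/10}$ of cross-validated bandwidths (Hall and Marron, 1987), but its source is closer to undersmoothing in mode estimation (see Grund and Hall, 1995).

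Sections 2 and 3 describe the model and its stability. Section 4 treats cross-validation, and Section 5 treats arbitrary selection rules. Section 6 discusses the limitations. All proofs are in the Appendix.

## 2 Penalized cluster analysis on the line

Let $Y_i=(y_{i1},\dots,y_{iq})$, $i=1,\dots,n$, be the phenotypes of $n$ families of fixed size $q\ge1$. The kinship coefficients $F_{ab}\in[0,1]$ between subjects $a$ and $b$ are nonrandom, symmetric, and zero across families.

**Assumption 1** The $Y_i$ are independent, with a common density $f$ that is positive and three times continuously differentiable on $[0,1]^q$.

Let $g$ and $G$ be the density and distribution function of a randomly chosen member. For two clusters, the criterion of Fang and Wang is

$$W(\psi)=\frac12\sum_{k=1}^2\ \sum_{\psi(y_a)=\psi(y_b)=k}\{(y_a-y_b)^2+\lambda(1-F_{ab})\}.\tag{1}$$

It is minimized over a feasible class of clustering functions. We use the cut-point rules $\psi_t(y)=1+I\{y>t\}$, $t\in[0,1]$, which are the nearest-center rules on the line. Ties are broken by any measurable rule.

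Put $\alpha=\lambda/(1+\lambda)$ and divide (1) by $1+\lambda$. Then $\alpha\in[0,1]$ covers all of $\lambda\in[0,\infty]$. Denote the cut point fitted to a set $I$ of families by $\hat t_I(\alpha)$, and that fitted to all $n$ families by $\tau_\alpha$. Define

$$X_i(t,\alpha)=\frac1q\sum_{j=1}^q\{(1-\alpha)(t-y_{ij})|t-y_{ij}|+\alpha\,\mathrm{sgn}(t-y_{ij})\},$$

$$H(t,\alpha)=EX_1(t,\alpha)=(1-\alpha)M(t)+\alpha\{2G(t)-1\},$$

where $M(t)=\int(t-y)|t-y|\,dG(y)$. The derivative $\partial_tH$ is bounded away from zero and infinity, and $H(\cdot,\alpha)$ has a unique zero $t_\alpha\in(0,1)$. Lemma 1 shows that $t_\alpha$ is the limit of the fitted cut point. If $t_0\ne t_1$, implicit differentiation gives $dt_\alpha/d\alpha\ne0$ on $[0,1]$.

*Remark 1:* In this setting the penalty acts, to first order, by moving the cut toward the median $t_1$. The coefficients $F_{ab}$ have a lower-order effect. Familial dependence enters through the variance of $X_1$.

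## 3 Clustering stability

As in Fang and Wang (2011), $Corr(\psi,\psi')$ is the correlation between $I\{\psi(x)=\psi(y)\}$ and $I\{\psi'(x)=\psi'(y)\}$ for independent $x,y\sim g$. It is zero if either indicator is degenerate. Let $Stab(\alpha,m)$ be its expectation when $\psi$ and $\psi'$ are fitted to independent samples of $m$ families. We call $1-Stab$ the instability. Write

$$g_\alpha=g(t_\alpha),\qquad A_\alpha=(1-\alpha)M'(t_\alpha),\qquad B_\alpha=A_\alpha+2\alpha g_\alpha,$$

$$\sigma_\alpha^2=\mathrm{Var}\,X_1(t_\alpha,\alpha),\qquad w_\alpha=\frac4{1-\{2G(t_\alpha)-1\}^4},\qquad R(\alpha)=\frac2{\sqrt\pi}\,\frac{w_\alpha g_\alpha\sigma_\alpha}{B_\alpha}.$$

The function $R$ is positive and belongs to $C^3[0,1]$. The next result is a uniform analogue, for (1), of the formula of Shamir and Tishby (2008).

**Proposition 1** *Under Assumption 1, for every $\epsilon>0$,*

$$\sup_{\alpha\in[0,1]}\big|\sqrt m\,\{1-Stab(\alpha,m)\}-R(\alpha)\big|=O(m^{-1/2+\epsilon}).$$

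Let $\alpha_m^*$ maximize $Stab(\cdot,m)$, to within $1/m$ if the supremum is not attained. Let $\lambda_m^*$ be the corresponding penalty.

**Assumption 2** We have $t_0\neq t_1$, and $R$ has a unique minimizer $\alpha^*$, with $0<\alpha^*<1$ and $R''(\alpha^*)>0$.

*Remark 2:* Assumption 2 holds on a nonempty $C^3$-open set of densities. It is an open condition because $f\mapsto R$ is continuous into $C^2[0,1]$. For an example, start with independent members and $g$ symmetric about $1/2$. With $\mu_j=E|y-1/2|^j$,

$$R^2\ \propto\ \frac{\mu_4+2\lambda\mu_2+\lambda^2}{\{\mu_1+\lambda g(1/2)\}^2}.$$

Differentiation shows that this has a unique, interior, nondegenerate minimum if $\mu_1\mu_2/\mu_4<g(1/2)<\mu_1/\mu_2$. These inequalities are scale free. They hold for an equal mixture of two well-separated Student densities with four degrees of freedom, truncated far enough out to make $\mu_4$ large and rescaled to $[0,1]$. Smoothly moving a little mass to the right inside $(1/2,1)$ then changes $t_0$ and leaves $t_1$ fixed.

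## 4 Selection by cross-validation

### 4.1 The cross-validation criterion

The $CV_a$ algorithm of Fang and Wang splits the families at random into training sets $I_1,I_2$ of size $m$ and a validation set $V$. It fits a clustering to each training set and computes the sample correlation $\hat s^c(\alpha)$ of the two co-membership indicators over all pairs of validation subjects. The average over $C$ independent splittings is $\hat s(\alpha)$.

Let $\hat\alpha$ be any global maximizer of $\hat s$ on $[0,1]$, and let $\hat\lambda$ be the corresponding penalty. We take

$$m=\lfloor\gamma n^\beta\rfloor,\qquad 0<\gamma<1/2,\quad 0<\beta\le1,$$

and put

$$\hat R(\alpha)=\sqrt m\,\{1-\hat s(\alpha)\},\qquad h_\alpha=\frac{\sigma_\alpha}{B_\alpha\sqrt m},\qquad \eta=\frac{m^{1/4}}{n^{1/2}}.$$

For independent standard normal $Z_1,Z_2$ and $0\le\rho\le\gamma$, define

$$\kappa_\rho(x)=P\big(|\sqrt2\,x+\sqrt{1-2\rho}\,Z_1|<|Z_2|\big).$$

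This Gaussian convolution is smooth in $(\rho,x)$, and it and its derivatives decrease faster than any power of $|x|$. By Fubini's theorem, $\int\kappa_\rho=\sqrt2E|Z_2|=2/\sqrt\pi$.

We write $U_n\prec u_n$, or $U_n=O_\prec(u_n)$, if $P(|U_n|>n^\epsilon u_n)=O(n^{-D})$ for all $\epsilon,D>0$. Such a bound is uniform in a parameter if one exceptional event serves for all its values. Let $G_n$ be the empirical distribution of all $qn$ subjects.

**Proposition 2** *Suppose that Assumption 1 holds and $C\ge m$. Uniformly in $\alpha\in[0,1]$,*

$$\hat R(\alpha)=R(\alpha)+O_\prec(\eta+m^{-1/2}).\tag{2}$$

*For any $\alpha_0>0$, uniformly in $\alpha\in[\alpha_0,1]$,*

$$\hat R(\alpha)=R(\alpha)+\frac{w_\alpha A_\alpha}{B_\alpha}\sqrt m\int\kappa_{m/n}\Big(\frac{t-\tau_\alpha}{h_\alpha}\Big)\,d(G_n-G)(t)+O_\prec(m^{-1/2}).\tag{3}$$

The middle term in (3) is the noise of a kernel density estimator with bandwidth of order $m^{-1/2}$. It depends only on the data, so further splittings cannot reduce it.

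### 4.2 Global consistency and its exact rate

**Theorem 1** *Suppose that Assumption 1 holds.*

*(a) If $C\ge m$, then $\{1-Stab(\hat\alpha,m)\}/\{1-Stab(\alpha^*_m,m)\}\to1$ in probability. If Assumption 2 also holds, then $\hat\lambda/\lambda_m^*\to1$ in probability.*

*(b) If $C=1$ and Assumption 2 holds, then $\hat\lambda/\lambda_m^*$ does not converge to one in probability.*

Part (b) is compatible with the local theorem of Fang and Wang. Its proof also shows that their separation condition (their Assumption 4) fails in this regular model.

In part (a), $\hat\alpha$ is substituted into $Stab(\cdot,m)$ as though it were fixed. An investigator who repeats the study would also repeat the tuning. For a selection rule $\tilde\alpha$, we therefore define the stability of the whole procedure by

$$Stab_n[\tilde\alpha]=E\,Corr(\psi_T,\psi_{T'}),$$

where $T$ and $T'$ are independent copies of the final cut point $\tau_{\tilde\alpha}$. By Proposition 1, $1-Stab_n[\alpha_n]\asymp n^{-1/2}$ for every nonrandom sequence $\alpha_n$.

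**Theorem 2** *Suppose that Assumptions 1 and 2 hold, $2/3<\beta\le1$, and $C\ge m$. Let $\rho=\lim m/n$ and*

$$v_n^2=\frac{2wA\|\kappa_\rho\|_2}{BR''}\left\{\frac{g\sigma}{qB(5\beta-2)}\right\}^{1/2}\frac{m^{1/4}}{(n\log n)^{1/2}},$$

*where $w,A,B,g,\sigma,R''$ are evaluated at $\alpha^*$. Then*

$$(\hat\alpha-\alpha_m^*)/v_n\to N(0,1)\quad\text{in distribution}.$$

*Moreover, there is $c>0$ such that, for every $\epsilon>0$ and all large $n$,*

$$c\,v_n\le1-Stab_n[\hat\alpha]\le n^\epsilon v_n.$$

The same limit holds for $\hat\lambda-\lambda^*_m$, with scale $v_n/(1-\alpha^*)^2$. For $m=\lfloor n/3\rfloor$, we have $v_n\asymp n^{-1/8}(\log n)^{-1/4}$. The instability after tuning is then roughly the fourth root of the instability without tuning.

## 5 A lower bound for every selection rule

We now ask how much of this loss a better rule could avoid. Fix $f_0$ satisfying Assumptions 1 and 2. Let $\mathcal F$ be the set of densities with $\|f-f_0\|_{C^3}\le r$, where $r>0$ is sufficiently small. For any possibly randomized rule $\tilde\alpha\in[0,1]$ based on $n$ families, define

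$$Err(\tilde\alpha)=\sup_{f\in\mathcal F}E_f|\tilde\alpha-\alpha^*(f)|,\qquad Ins(\tilde\alpha)=\sup_{f\in\mathcal F}\{1-Stab_n[\tilde\alpha]\}.$$

**Theorem 3** *There are constants $c_1,c_2>0$, depending only on $f_0$ and $r$, for which the following statements hold.*

*(a) For large $n$, $\ c_1n^{-2/7}\le\inf_{\tilde\alpha}Err(\tilde\alpha)\le c_2n^{-2/7}$.*

*(b) For large $n$ and $c_2n^{-2/7}\le\delta\le c_1$,*

$$c_1n^{-1/2}\delta^{-3/4}\le\inf\{Ins(\tilde\alpha):Err(\tilde\alpha)\le\delta\}\le c_2n^{-1/2}\delta^{-3/4}.$$

*(c) If $\tilde\alpha_n\to\alpha^*(f)$ in probability for each $f\in\mathcal F$, then $\sqrt n\,Ins(\tilde\alpha_n)\to\infty$.*

By (c), no rule that finds the most stable penalty throughout $\mathcal F$ retains the worst-case stability of a fixed penalty. By (b), cross-validation also loses more than is necessary: accuracy $n^{-1/8}$ is compatible with instability of order $n^{-13/32}$.

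The perturbation and the estimator in the proof come from mode estimation (Has'minskii, 1979; Eddy, 1980). Derumigny and Schmidt-Hieber (2023a,b) developed general lower bounds for bias against variance and against mean absolute deviation. Their application of the latter concerns bias of minimax order. To cover the whole range of $\delta$, we use a chain of nearby distributions, in the spirit of the replicability lower bound of Impagliazzo *et al.* (2022).

## 6 Discussion

The most stable penalty depends on the derivative of the density at the cluster boundary. It is therefore harder to estimate than the boundary itself, and its estimation error dominates the final clustering. In the setting of Theorem 2, the maximized criterion reports an instability of order $m^{-1/2}$, which understates that of the whole procedure by a power of $n$.

The lower bounds constrain any general theory that includes our setting. The upper bounds are proved only for one phenotype, two clusters, cut-point rules, and equal family sizes. All results concern criterion (1). K-means on augmented vectors, which Fang and Wang use in their application, divides each within-cluster sum by the cluster size and is not covered. We have not treated $1<C<m$, or the limit law for $\beta\le2/3$. Finally, the rule attaining Theorem 3 searches an interval determined by $\mathcal F$, so it establishes local minimax sharpness and is not an adaptive procedure.

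## Appendix

Below, $c$ denotes a positive constant that may change, and $\lesssim$ denotes inequality up to a constant. For a set $I$ of $k\ge n^c$ families chosen independently of the data, let $G_I$ be the empirical distribution of its subjects and let $S_I=\sum_{i\in I}X_i$. Put $H_n=n^{-1}\sum_{i=1}^nX_i$. These sums are nondecreasing in $t$. We often omit $\alpha$.

Bernstein's inequality over families and a union bound over a grid of endpoints give, uniformly over intervals $J$,

$$|G_I(J)-G(J)|\prec(|J|/k)^{1/2}+1/k.\tag{A.1}$$

The empirical versions of $M$ and $M'$ have errors $O(\|G_I-G\|_\infty)$. Hence, uniformly in $t,t',\alpha$, we have $|S_I/k-H|\prec k^{-1/2}$ and

$$\big|\{S_I(t')-S_I(t)\}/k-\{H(t')-H(t)\}\big|\prec(|t'-t|/k)^{1/2}+1/k.\tag{A.2}$$

Integration by parts and (A.1) also give, uniformly in $u$, in $h\asymp m^{-1/2}$, and in smooth rapidly decreasing $\varphi$,

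$$\sqrt m\,\Big|\int\varphi\Big(\frac{t-u}h\Big)d(G_n-G)(t)\Big|\prec\eta\int(1+|x|)|\varphi'(x)|\,dx.\tag{A.3}$$

**Lemma 1** *Uniformly in $t,\alpha,\alpha'\in[0,1]$,*

$$|S_I(\hat t_I(\alpha),\alpha)|\prec1,\qquad|\hat t_I(\alpha)-t|\prec\{1+|S_I(t,\alpha)|\}/k,$$

$$|\hat t_I(\alpha)-t_\alpha|\prec k^{-1/2},\qquad|\hat t_I(\alpha)-\hat t_I(\alpha')|\prec|\alpha-\alpha'|+1/k.$$

*Also, $S_I(t,\alpha)$ has the sign of $t-\hat t_I(\alpha)$, except at distance $O_\prec(1/k)$ from $\hat t_I(\alpha)$.*

*Proof.* Since $\partial_tH\asymp1$, (A.2) implies

$$|S_I(t')-S_I(t)|\prec1+k|t'-t|,\qquad k|t'-t|\prec1+|S_I(t')-S_I(t)|.\tag{A.4}$$

Minimizing (1) is the same as maximizing the total dissimilarity between the two clusters. When $t$ increases through the observation $y_a$, this total changes by

$$-\sum_b\mathrm{sgn}(y_a-y_b)\{(1-\alpha)(y_a-y_b)^2+\alpha(1-F_{ab})\}=-qS_I(y_a)+e_a,$$

where $|e_a|\le q-1$. Both optimal clusters are nonempty. Let $y_-\le\hat t_I<y_+$ be the adjacent observations. Optimality gives $S_I(y_-)\le1$ and $S_I(y_+)\ge-1$.

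By (A.1), $y_+-y_-\prec1/k$, so $S_I(y_+)-S_I(y_-)\prec1$. Monotonicity now gives the first bound, and (A.4) gives the second. The next two follow by taking $t=t_\alpha$ and $t=\hat t_I(\alpha')$, since $|\partial_\alpha S_I|\le2k$. If the signs disagree, monotonicity gives $|S_I(t)|\le|S_I(\hat t_I)|\prec1$, and the second bound applies. ■

**Lemma 2** *Let $a=2G(t)-1$, $a'=2G(t')-1$, and $d=|G(t)-G(t')|$. If $|a|$ and $|a'|$ are bounded away from one, then*

$$1-Corr(\psi_t,\psi_{t'})=4d/(1-a^4)+O(d^2).$$

*The same holds for the sample correlation on $V$, with $G_V$ in place of $G$ and an additional error $O(1/|V|)$. For all $t,t',\alpha\in[0,1]$,*

$$d/2\le1-Corr(\psi_t,\psi_{t'})\lesssim|t-t_\alpha|+|t'-t_\alpha|.\tag{A.5}$$

*Proof.* Coding the labels by $\pm1$ gives

$$Corr=\frac{(1-2d)^2-a^2a'^2}{\{(1-a^2a'^2)^2-(a^2-a'^2)^2\}^{1/2}}.$$

For pairs among $l$ subjects, each of the three squares $x^2=(1-2d)^2,a^2,a'^2$ is replaced by $(lx^2-1)/(l-1)$. Since $|a-a'|=2d$, the expansions follow. So does the upper bound in (A.5), because $t_\alpha$ stays away from $0$ and $1$.

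For the lower bound, we may assume both indicators are nondegenerate. Each has mean at least $1/2$. Their standardized versions therefore differ by at least one when the indicators disagree, which has probability $2d(1-d)$. Thus $1-Corr\ge d(1-d)$, which suffices for $d\le1/2$. If $d>1/2$, then $|1-2d|=|a|+|a'|-1\le|aa'|$, so $Corr\le0$. ■

In the next two proofs, $J=\{t:|t-t_\alpha|\le n^\epsilon m^{-1/2}\}$. Since $\epsilon>0$ is arbitrarily small, fixed powers of $n^\epsilon$ are absorbed in $\prec$. Kernel tails outside $J$ are smaller than every power of $1/n$.

**Proof of Proposition 1.** Take $n=2m$, with $I_1,I_2$ the two samples. Lemmas 1 and 2 give

$$1-Corr=w\int_JI\{S_{I_1}(t)S_{I_2}(t)<0\}\,dG(t)+O_\prec(1/m).$$

On $J$, we have $\sqrt mH(t)/\{\mathrm{Var}X_1(t)\}^{1/2}=(t-t_\alpha)/h+O_\prec(m^{-1/2})$. Also $\kappa_0(x)=2\Phi(x)\Phi(-x)$. By the Berry–Esseen theorem, the indicator has expectation $\kappa_0((t-t_\alpha)/h)+O_\prec(m^{-1/2})$. Integrating gives $1-Stab=2wgh/\sqrt\pi+O_\prec(1/m)$, uniformly in $\alpha$. ■

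**Proof of Proposition 2.** We first fix $\alpha$. All constants are uniform in the stated ranges.

*Step 1: averaging the splittings.* Lemmas 1 and 2 and (A.1) give

$$1-\hat s^c=w\,d^c+O_\prec(1/m),\qquad d^c=G_V\{t\in J:S_{I_1}(t)S_{I_2}(t)<0\}.$$

The errors are bounded. By Markov's inequality, the fraction of splittings for which this estimate fails is $O_\prec(1/n)$, whatever $C$ is. The estimate therefore survives averaging.

Given the data, the $d^c$ are independent, identically distributed, and $O(G_n(J))=O_\prec(m^{-1/2})$. Hoeffding's inequality and $C\ge m$ yield

$$1-\hat s=\frac w{qn}\sum_{y_{ij}\in J}P^*\{S_{I_1}(y_{ij})S_{I_2}(y_{ij})<0\mid i\in V\}+O_\prec(1/m),\tag{A.6}$$

where $P^*$ refers only to the random splitting.

*Step 2: the kernel.* We use the theorem of Höglund (1978). Sample $k$ of $N$ numbers without replacement. Suppose the numbers have mean $\mu$, variance $\varsigma^2$, and third absolute central moment $\nu_3$, and put $k'=k(1-k/N)$. Then the sample sum is within Kolmogorov distance $O(\nu_3\varsigma^{-3}k'^{-1/2})$ of $N(k\mu,k'\varsigma^2)$.

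Fix $y=y_{ij}\in J$. The $n-1$ numbers $X_l(y)$, $l\ne i$, are bounded by one and have mean $H_n(y)+O(1/n)$. By Hoeffding's inequality, conditionally on $Y_i$, their variance is $\sigma^2+O_\prec(m^{-1/2})$. The same holds for the variance within $U=I_1\cup I_2$, by Hoeffding's inequality for sampling without replacement.

The event in (A.6) is $|S_U|<|S_{I_1}-S_{I_2}|$. Given $U$, the set $I_1$ is a random half of $U$. By Höglund's theorem, the conditional probability of the event is

$$2\Phi\{-|S_U|/(\sigma\sqrt{2m})\}+O_\prec(m^{-1/2}).$$

A second application puts $S_U/(\sigma\sqrt{2m})$ within Kolmogorov distance $O_\prec(m^{-1/2})$ of $N(\sqrt{2m}H_n(y)/\sigma,\ 1-2m/n)$. The function $2\Phi(-|\cdot|)$ has total variation two. Writing $\kappa=\kappa_{m/n}$ and using $\sigma/\sqrt m=Bh$, we obtain

$$1-\hat s=w\,\mathcal I+O_\prec(1/m),\qquad\mathcal I=\int_J\kappa\Big(\frac{H_n(t)}{Bh}\Big)dG_n(t).\tag{A.7}$$

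*Step 3: linearization.* Put $\Delta(t)=(G_n-G)(t)-(G_n-G)(\tau)$ and

$$\Xi=\int\kappa\Big(\frac{t-\tau}h\Big)d(G_n-G)(t)=-\frac1h\int\kappa'\Big(\frac{t-\tau}h\Big)\Delta(t)\,dt.$$

On $J$, (A.1) gives $\Delta\prec h\eta$. As measures on $J$,

$$dH_n=A_n(t)\,dt+2\alpha\,dG_n,\qquad A_n(t)=2(1-\alpha)\int|t-y|\,dG_n(y)=A+O_\prec(m^{-1/2}).\tag{A.8}$$

Since $H_n(\tau)\prec1/n$, it follows that on $J$,

$$\frac{H_n(t)}{Bh}=\frac{t-\tau}h+\frac{2\alpha\Delta(t)}{Bh}+O_\prec(m^{-1/2}).\tag{A.9}$$

Dropping the last two terms changes $\mathcal I$ by $O_\prec(h\eta+1/m)$. Moreover,

$$\int\kappa\Big(\frac{t-\tau}h\Big)dG(t)=\frac{2gh}{\sqrt\pi}+O_\prec(1/m),$$

and $\Xi\prec h\eta$ by (A.3). This proves (2) at the fixed $\alpha$.

For (3), use (A.8) to eliminate $dG_n$. The function $H_n$ is monotone with jumps $O(1/n)$, and $\kappa$ has bounded variation. A change of variables therefore gives $\int_J\kappa(H_n/(Bh))\,dH_n=2Bh/\sqrt\pi+O_\prec(1/n)$. Consequently,

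$$2\alpha\,\mathcal I=\frac{2Bh}{\sqrt\pi}-A\int_J\kappa\Big(\frac{H_n(t)}{Bh}\Big)dt+O_\prec(1/m).$$

By (A.9) and Taylor's theorem, the last integral equals

$$\frac{2h}{\sqrt\pi}-\frac{2\alpha}B\,\Xi+O_\prec(h\eta^2+1/m).$$

Since $h\eta^2\asymp1/n$, $B-A=2\alpha g$, and $\alpha\ge\alpha_0$, we conclude that

$$\mathcal I=2gh/\sqrt\pi+(A/B)\,\Xi+O_\prec(1/m).$$

With (A.7), this is (3) at the fixed $\alpha$.

*Step 4: uniformity.* A union bound gives (2) and (3) on a grid of mesh $1/n$. Between grid points, the training cut points move by $O_\prec(1/m)$ and $\tau_\alpha$ moves by $O_\prec(1/n)$. Hence $\hat R$ changes by $O_\prec(m^{-1/2})$, by Lemma 2, (A.1), and the averaging argument of Step 1. The main terms change by $O_\prec(\eta^3+1/n)=O_\prec(m^{-1/2})$, by (A.3). ■

**Proof of Theorem 1.** By (2) and Proposition 1,

$$R(\hat\alpha)-\min R\prec\eta+m^{-1/2},\qquad R(\alpha_m^*)-\min R\prec m^{-1/2}.\tag{A.10}$$

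Since $R$ is continuous and positive, part (a) follows.

For (b), Lemma 1 and (A.2) give $\hat t_I(\alpha)-t_\alpha=-S_I(t_\alpha,\alpha)/(mB_\alpha)+O_\prec(m^{-3/4})$ for each training set. By Lemma 2 and (A.1), uniformly in $\alpha$,

$$\hat R(\alpha)=\frac{w_\alpha g_\alpha}{B_\alpha}|U_m(\alpha)|+o_p(1),\qquad U_m(\alpha)=\frac{(S_{I_1}-S_{I_2})(t_\alpha,\alpha)}{\sqrt m}.$$

By Donsker's theorem, $U_m$ converges to a continuous centered Gaussian process $U$. As a function of $Y_1$, $X_1(t_0,0)$ is continuous and nonconstant, whereas $X_1(t_{\alpha^*},\alpha^*)$ has jumps. Hence $(U(0),U(\alpha^*))$ is nonsingular, and $P\{\hat R(0)<\hat R(\alpha^*)-1\}$ has a positive limit.

If $\hat\alpha\to\alpha^*$ in probability, asymptotic equicontinuity would give $\hat R(\alpha^*)=\hat R(\hat\alpha)+o_p(1)\le\hat R(0)+o_p(1)$, a contradiction. Since $\alpha_m^*\to\alpha^*\in(0,1)$, this proves (b). The same expansion holds for $\sqrt m(1-Corr)$, so Assumption 4 of Fang and Wang fails for the sequence $\lambda_m=0$. ■

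The next lemma is a consequence of classical extreme value theory.

**Lemma 3** *Let $Z$ be a centered stationary Gaussian process with unit variance and a smooth, rapidly decreasing covariance function. Put $a_T=(2\log T)^{1/2}$ and $\Pi_T(x)=a_TZ(Tx)-x^2/2$. Suppose that $\Pi_T(\hat x_T)\ge\max_{|x|\le L}\Pi_T(x)-o_p(1)$ for every fixed $L$, as $T\to\infty$. Then $\hat x_T\to N(0,1)$ in distribution.*

*Proof.* Let $\ell=\{\mathrm{Var}Z'(0)\}^{1/2}/(2\pi)$ and $b_T=a_T+(\log\ell)/a_T$. We use two facts from Leadbetter, Lindgren, and Rootzén (1983, Chapters 7–9). First, for disjoint bounded intervals $E_j$, the variables $a_T\{\sup_{x\in E_j}Z(Tx)-b_T\}$ converge jointly to independent variables with distribution functions $\exp(-|E_j|e^{-y})$. Second, Rice's formula gives

$$P\Big(\max_{[0,T]}Z>u\Big)\le\Phi(-u)+T\ell e^{-u^2/2}.$$

The right side is $O(e^{-y})$ for $u=b_T+y/a_T$, uniformly in $y\ge0$. Thus, for integers $L\ge2$,

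$$P\Big\{\sup_{|x|\ge L}\Pi_T(x)-a_Tb_T>-L\Big\}\lesssim\sum_{j\ge L}e^{L-j^2/2}.$$

Since $\max_{[0,1]}\Pi_T-a_Tb_T$ is tight, so is $\hat x_T$.

Partition $[-L,L]$ into intervals $E_j$ of length $\delta$ with midpoints $x_j$, and put $p_j=e^{-x_j^2/2}$. Replacing $x^2/2$ by $x_j^2/2$ on $E_j$ changes $\Pi_T$ by at most $L\delta$. After this replacement, the probability that the supremum over $E_j$ exceeds all the others by $3L\delta$ tends to

$$\frac{p_j}{p_j+e^{3L\delta}\sum_{k\ne j}p_k}\ \ge\ e^{-3L\delta}\frac{p_j}{\sum_kp_k}.$$

These events are disjoint. Apart from an event of vanishing probability, the $j$th forces $\hat x_T\in E_j$ or $|\hat x_T|>L$. Sum over the $E_j$ contained in a given open set, let $\delta\to0$, and then let $L\to\infty$. The portmanteau theorem gives the result. ■

**Proof of Theorem 2.** Quantities without a subscript are evaluated at $\alpha^*$. Put $t^*=t_{\alpha^*}$, $\dot t=dt_\alpha/d\alpha|_{\alpha^*}$, $\kappa=\kappa_\rho$, and $\omega=\eta^{2/5}$. Call a term *negligible* if it is $O_\prec(\eta n^{-c})$. Since $\beta>2/3$, the term $m^{-1/2}$ is negligible. By (A.10) and Assumption 2,

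$$|\hat\alpha-\alpha^*|\prec\eta^{1/2},\qquad|\alpha_m^*-\alpha^*|=o(v_n).\tag{A.11}$$

*Step 1: localization.* Consider the $\alpha$ for which $|\tau_\alpha-t^*|\le\omega$. With probability tending to one, these include $\hat\alpha$ and all satisfy $|\alpha-\alpha^*|\lesssim\omega$.

In (3), expand $R$ to second order as a function of $t_\alpha=\tau_\alpha+O_\prec(n^{-1/2})$. Replace the coefficient and bandwidth by their values at $\alpha^*$, and replace $m/n$ by $\rho$. By (A.3), the total error is $O_\prec(\omega^3+\eta\omega+\eta|m/n-\rho|+m^{-1/2})$, which is negligible. Hence $\hat R(\alpha)-R(\alpha^*)$ differs negligibly from $Q(\tau_\alpha)$, where

$$Q(u)=\frac{R''}{2\dot t^2}(u-t^*)^2+\frac{wA}B\sqrt m\int\kappa\Big(\frac{t-u}h\Big)d(G_n-G)(t).$$

By Lemma 1, $\tau_{j/n}$ moves from near $t_0$ to near $t_1$ in steps of size $O_\prec(1/n)$. Every $u$ with $|u-t^*|\le\omega/2$ is therefore within $O_\prec(1/n)$ of some $\tau_\alpha$. Such a shift changes $Q$ negligibly, by (A.3). Thus

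$$Q(\tau_{\hat\alpha})\le\min_{|u-t^*|\le\omega/2}Q(u)+O_\prec(\eta n^{-c}).\tag{A.12}$$

*Step 2: Gaussian approximation.* Let $J^*=[t^*-2\omega,t^*+2\omega]$. Let $\xi_i$ be the first of $y_{i1},\dots,y_{iq}$ that lies in $J^*$. If there is none, draw $\xi_i$ uniformly from $[2,3]$. The $\xi_i$ are independent, with a common continuous distribution function $\Lambda$ and empirical distribution function $\Lambda_n$. On $J^*$, we have $\Lambda'=qg+O(\omega)$.

Among the remaining members of a family, the expected number in a subinterval of $J^*$ of length $l$ is $O(\omega l)$. By Bernstein's inequality, their centered contribution to $G_n$ is $O_\prec\{(\omega l/n)^{1/2}+1/n\}$, uniformly over subintervals.

By Komlós, Major, and Tusnády (1975), on an enlarged probability space there is a Brownian bridge $\mathbb B$ with $\|\Lambda_n-\Lambda-n^{-1/2}\mathbb B\circ\Lambda\|_\infty\prec1/n$. On $J^*$, we can write

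$$d(\mathbb B\circ\Lambda)=\sqrt{\Lambda'}\,d\mathbb W-Z_0\Lambda'\,dt,$$

with $\mathbb W$ a two-sided Brownian motion and $Z_0$ standard normal. The process $\int(\sqrt{\Lambda'}-\sqrt{qg})\,d\mathbb W$ has variance $O(\omega^2)$ per unit length. Hence, uniformly for $t<t'$ in $J^*$,

$$(G_n-G)(t,t']=\Big(\frac g{qn}\Big)^{1/2}\{\mathbb W(t')-\mathbb W(t)\}+O_\prec\Big\{\Big(\frac{\omega(t'-t)}n\Big)^{1/2}+\frac1n\Big\}.$$

Integrate by parts. The kernel tails outside $J^*$ are negligible because $\omega/h\ge n^c$. Uniformly in $|u-t^*|\le\omega$, we obtain

$$Q(u)=\frac{R''}{2\dot t^2}(u-t^*)^2-\zeta Z\Big(\frac{u-t^*}h\Big)+O_\prec(\eta\sqrt\omega+\eta^2),\tag{A.13}$$

where

$$Z(x)=\frac{-1}{\|\kappa\|_2\sqrt h}\int\kappa\Big(\frac{t-t^*}h-x\Big)d\mathbb W(t),\qquad\zeta=\frac{wA\|\kappa\|_2}B\Big(\frac{g\sigma}{qB}\Big)^{1/2}\eta.$$

The law of $Z$ does not depend on $n$ and satisfies the conditions of Lemma 3.

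*Step 3: the limit.* Define $T$ by $a_TT^2=\zeta\dot t^2/(R''h^2)$. The right side has order $m^{5/4}n^{-1/2}$, so

$$a_T\sim\tfrac12\{(5\beta-2)\log n\}^{1/2},\qquad hT/|\dot t|=\{\zeta/(R''a_T)\}^{1/2}\sim v_n=o(\omega).$$

At $u=t^*+hTx$, the main terms of (A.13) equal $-(\zeta/a_T)\Pi_T(x)$. Negligible terms are $o_p(\zeta/a_T)$. By (A.12) and Lemma 3,

$$(\tau_{\hat\alpha}-t^*)/(|\dot t|v_n)\to N(0,1).$$

Also $\tau_{\hat\alpha}-t^*=\dot t(\hat\alpha-\alpha^*)+O_\prec(\eta)$. Together with (A.11), this proves the limit law.

The lower bound on $1-Stab_n[\hat\alpha]$ follows from (A.5) and Fatou's lemma, applied to two independent copies of $\tau_{\hat\alpha}$. The upper bound follows from (A.5) and $|\tau_{\hat\alpha}-t^*|\prec\eta^{1/2}$. ■

**Proof of Theorem 3.** *Step 1: preliminaries.* Write $EX_1(t,\alpha)^2=V_0(t)+V_1(t)\alpha+V_2(t)\alpha^2$, and set

$$\theta_f=(g,G,M,M',V_0,V_1,V_2).$$

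The map $f\mapsto\theta_f$ is linear. Each coordinate other than $g$ is a finite sum of integrals of a polynomial times $f$ over boxes with endpoints in $\{0,t,1\}$. These coordinates therefore have $C^1$ norm $O(\|f\|_\infty)$, and $\|\theta_f\|_{C^3}\lesssim\|f\|_{C^3}$.

At $t=t_\alpha$, we have $\alpha=a(\theta_f(t))$, where $a=M/(M-2G+1)$. Substitution in the formula for $R$ gives $R(\alpha)=\Gamma(\theta_f(t))$. The functions $a$ and $\Gamma$ do not depend on $f$ and are smooth near $\theta_{f_0}(t^*(f_0))$. There $\partial\Gamma/\partial g>0$, because $g/(A+2\alpha g)$ is strictly increasing in $g$ when $A>0$.

Choose a small closed interval $J_0$ centered at $t^*(f_0)$, and then choose $r$ small. For every $f\in\mathcal F$, Assumptions 1 and 2 then hold with uniform constants, $t^*(f)$ lies in the middle half of $J_0$, and $(\Gamma\circ\theta_f)''\asymp1$ on $J_0$.

We have $|\tau_\alpha-t_\alpha|\lesssim\|G_n-G\|_\infty+|H_n(\tau_\alpha,\alpha)|$. Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each of the $q$ coordinates, give

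$$\sup_{f\in\mathcal F}E_f\sup_\alpha|\tau_\alpha-t_\alpha|\lesssim n^{-1/2}.\tag{A.14}$$

*Step 2: lower bounds.* Take a smooth odd function $\varphi$ supported in $[-1,1]$, with $\varphi'(0)=1$. For small $b>0$ and $u\in[0,1]$, let

$$f_u(y)=f_0(y)+uc_0b^3\sum_{j=1}^q\varphi\Big(\frac{y_j-t^*(f_0)}b\Big).$$

For a small constant $c_0$, all these functions belong to $\mathcal F$. Passing from $f_0$ to $f_1$ changes $g'(t^*(f_0))$ by $c_0b^2$, and changes every other coordinate of $(\theta,\theta')$ at that point by $O(b^3)$. Hence $(\Gamma\circ\theta_{f_1})'(t^*(f_0))\gtrsim b^2$. Since the second derivative is bounded,

$$|t^*(f_1)-t^*(f_0)|\gtrsim b^2.\tag{A.15}$$

The chi-squared divergence between $f_u$ and $f_{u'}$ is $O(b^7|u-u'|^2)$. By Pinsker's inequality, the laws of the samples satisfy

$$TV(P_u,P_{u'})\lesssim(nb^7)^{1/2}|u-u'|.\tag{A.16}$$

Let $T=\tau_{\tilde\alpha}$. By (A.14),

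$$E_f|T-t^*(f)|\lesssim E_f|\tilde\alpha-\alpha^*(f)|+n^{-1/2}.\tag{A.17}$$

The sum of the left sides at $f_0$ and $f_1$ is at least $\{1-TV(P_0,P_1)\}|t^*(f_1)-t^*(f_0)|$. Taking $b$ to be a small multiple of $n^{-1/7}$ proves the lower bound in (a).

Next, let $\mu_u=E_uT$ and $\nu=\sup_uE_u|T-\mu_u|$. Jensen's inequality and (A.5) give $\nu\lesssim Ins(\tilde\alpha)$. By Markov's inequality, $P_u(|T-\mu_u|\le4\nu)\ge3/4$.

If $TV(P_u,P_{u'})\le1/3$, the events $\{|T-\mu_u|\le4\nu\}$ and $\{|T-\mu_{u'}|\le4\nu\}$ must intersect, so $|\mu_u-\mu_{u'}|\le8\nu$. By (A.16), $O(1+(nb^7)^{1/2})$ such steps lead from $0$ to $1$. Therefore

$$Ins(\tilde\alpha)\gtrsim\frac{|\mu_1-\mu_0|}{1+(nb^7)^{1/2}}.\tag{A.18}$$

If $Err(\tilde\alpha)\le\delta$, take $b^2$ to be a large multiple of $\delta$. Then $nb^7\gtrsim1$, and (A.15) and (A.17) give $|\mu_1-\mu_0|\gtrsim b^2$. The right side of (A.18) is thus at least a constant times $n^{-1/2}b^{-3/2}\asymp n^{-1/2}\delta^{-3/4}$. This is the lower bound in (b).

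For (c), keep $b$ fixed. Consistency and boundedness imply $\mu_u\to t^*(f_u)$ for $u=0,1$. Hence $\liminf\sqrt n\,Ins(\tilde\alpha_n)\gtrsim b^{-3/2}$, and we let $b\to0$.

*Step 3: upper bounds.* Let $b\ge n^{-1/7}$ be smaller than a suitable constant. Each coordinate of $\theta_f(t)$ other than $g$ is the expectation of a bounded function of $(t,Y_1)$. Convolve its sample mean with a smooth, symmetric, compactly supported probability kernel of bandwidth $b$. Estimate $g$ by the derivative of the smoothed $G_n$. Call the resulting vector $\hat\theta$, and put $\theta_b=E\hat\theta$.

On $J_0$, Taylor's theorem gives $\|\theta_b-\theta_f\|_{C^1}\lesssim b^2$ and $\|\theta_b-\theta_f\|_{C^2}\lesssim b$. The derivative $\hat\theta^{(j)}(t)$ is an average of $n$ independent terms of size $O(b^{-j-1})$ and variance $O(b^{-2j-1})$. Bernstein's inequality on a fine grid gives

$$\|\hat\theta-\theta_b\|_{C^2(J_0)}\prec(nb^5)^{-1/2}\le n^{-1/7}.$$

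Thus $\Gamma\circ\theta_b$ is uniformly strongly convex on $J_0$. So is $\Gamma\circ\hat\theta$, outside an event of probability $O(1/n)$.

Let $\bar t$ and $\tilde t$ be their respective minimizers on $J_0$. Put $\bar\alpha=a(\theta_b(\bar t))$ and $\tilde\alpha=a(\hat\theta(\tilde t))$, with $\tilde\alpha=0$ if this is undefined or outside $[0,1]$. Strong convexity gives $|\bar t-t^*(f)|+|\bar\alpha-\alpha^*(f)|\lesssim b^2$. In particular, $\bar t$ is interior and $(\Gamma\circ\theta_b)'(\bar t)=0$. Outside the exceptional event,

$$|\tilde t-\bar t|\lesssim|(\Gamma\circ\hat\theta)'(\bar t)|\lesssim|(\hat\theta-\theta_b)(\bar t)|+|(\hat\theta-\theta_b)'(\bar t)|.$$

The last expression also bounds $|\tilde\alpha-\bar\alpha|$ up to a constant. Hence $E|\tilde\alpha-\bar\alpha|\lesssim(nb^3)^{-1/2}\le b^2$. Since $\bar\alpha$ is nonrandom, (A.5) and (A.14) give

$$Err(\tilde\alpha)\lesssim b^2,\qquad Ins(\tilde\alpha)\lesssim(nb^3)^{-1/2}.$$

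Take $b=n^{-1/7}$ for (a), and take $b^2$ to be a small multiple of $\delta$ for (b). ■
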